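# A Short Proof for the Minimax Two-Sample Test under Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the wavelet two-sample test of Tang and Yang (2023). Their main theorem states that a studentized estimate of a squared negative Besov norm is asymptotically standard normal under the null hypothesis, and that the resulting test detects alternatives at nearly optimal rates under adversarial losses. We give a short proof of the whole theorem. Normality follows from one observation: after a single term is deleted from a degenerate U-statistic, its complex exponential factorizes over the two observations in that term, so an operator norm bound applies. No central limit theorem, martingale or exponential inequality is used. The proof also makes the null approximation uniform over the density class, removes the logarithmic factor at one endpoint of the parameter range, and halves its exponent at the other.

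## 1 Introduction

Two-sample testing asks whether two independent samples have the same distribution. For smooth densities, a test is judged by its calibration under the null hypothesis and by the smallest separation that it detects. Butucea and Tribouley (2006) studied this problem with wavelets. Li and Yuan (2019) proved that the kernel test of Gretton et al. (2012), with a suitably scaled Gaussian kernel, is optimal in the $\ell_2$ distance. Tang and Yang (2023) constructed one test that is optimal, up to logarithms, under a whole scale of adversarial losses.

The hard part of their theorem is the null distribution, which concerns a degenerate U-statistic whose kernel changes with the sample size. Hall (1984) and de Jong (1987) treated such statistics by martingale methods, and Gao and Shao (2023) used martingales for studentized kernel tests. Döbler and Peccati (2019) obtained quantitative results from Stein's method and a product formula for U-statistics. Robins et al. (2016) worked with kernels of bounded operator norm and diverging Hilbert–Schmidt norm. Their proof partitions the sample space, conditions on the cells, and applies a moment inequality for U-statistics.

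The only earlier proof of the theorem that we know is the original one. It first analyzes a goodness-of-fit test and then extends Hall's martingale argument to two samples. The moment conditions are checked through sums over four wavelets at four resolution levels. The variance estimator requires further sums of this kind, together with Bernstein's inequality.

In this work, we replace these steps by two short arguments. The first reduces all wavelet calculations to Parseval's identity and the Cauchy–Schwarz inequality (Lemma 1). Here we share the operator viewpoint of Robins et al. (2016), but need no partition. Lemma 1 could be used to check Hall's conditions, but that route would still need the martingale central limit theorem, the fourth-order expansion of the conditional variance, and the extension to two samples. Our second argument (Lemma 3) replaces all three by a direct estimate of the characteristic function.

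The differential equation behind Lemma 3 comes from the method of Stein (1972) and Tikhomirov (1980). Error bounds in terms of the largest eigenvalue are known for quadratic forms (Götze and Tikhomirov, 2002). Our contribution is to derive the equation by deleting one term, an argument that we have not seen elsewhere. The power analysis is the usual combination of the decomposition of Hoeffding (1948) with Chebyshev's inequality. For completeness we also prove the lower bound, by the classical method of Ingster (1987).

Section 2 gives the setting and the wavelet facts that we use. Section 3 introduces the statistic, Section 4 states the normal approximation, and Section 5 states the testing results. All proofs are in the appendix.

## 2 Adversarial Losses and Wavelet Transform

Let $\mathcal W^s$ and $\mathcal C^s$ be the Sobolev-2 and Hölder spaces of order $s\ge0$ on $\mathbb R^d$. The adversarial loss with Sobolev discriminators is
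$$
d^W_s(p,q)=\sup_{\|f\|_{\mathcal W^s}\le1}\Big|\int f\,(p-q)\Big|,
$$
and $d^H_s$ is defined in the same way with $\mathcal C^s$. As in the proofs of Tang and Yang (2023), discriminators are functions on $\mathbb R^d$.

Fix a bounded set $\Omega\subset\mathbb R^d$ and constants $\alpha,L>0$. Let $\mathcal P_L$ be the set of probability densities $p$ supported in $\Omega$ with $\|p\|_{\mathcal W^\alpha}\le L$ and $p\le L$. We observe independent i.i.d. samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_m\sim q$, where $p,q\in\mathcal P_L$. The test has a truncation level $J$ and an exponent $\gamma$. Throughout,
$$
m\asymp n,\qquad 2^J\asymp n^{\frac2{4\alpha+d}},\qquad 0\le\gamma\le\frac d4. \tag{1}
$$
The constants in $\lesssim$ and $\asymp$ never depend on $n$, $p$ or $q$.

Let $\{\overline\Psi_j\}_{j\ge0}$ be the levels of a real orthonormal wavelet basis of $\mathcal L^2(\mathbb R^d)$, generated by bounded, compactly supported functions. Level zero consists of the integer translates of the scaling function $\phi$. Let $\Psi_j$ contain the members of $\overline\Psi_j$ whose support meets $\Omega$, and write $f_\psi=\int f\psi$. We use three standard properties (Meyer, 1992; Giné and Nickl, 2015, Chapter 4).

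- **(F1)** $|\Psi_j|\lesssim2^{jd}$.
- **(F2)** Levels $0,\dots,l$ span the same closed subspace as the orthonormal system $\phi_{l\nu}=2^{ld/2}\phi(2^l\cdot-\nu)$, $\nu\in\mathbb Z^d$. Moreover, $\sum_\nu\phi(x-\nu)=1$ for almost every $x$.
- **(F3)** $\sum_{j\ge0}2^{2js}\sum_{\psi\in\overline\Psi_j}f_\psi^2\lesssim\|f\|_{\mathcal W^s}^2$ for $0\le s\le\alpha\vee\gamma$.

Daubechies wavelets of sufficiently high order have all three. Property (F3) is one half of the identification $\mathcal W^s=B^s_{2,2}$, on which the original theorem also rests.

## 3 Empirical Surrogate and Its Kernel

Put $w_\psi=2^{-2j\gamma}$ for $\psi\in\Psi_j$. Below, $\sum_\psi$ without a range runs over $\Psi_0\cup\dots\cup\Psi_J$. Define
$$
k(x,y)=\sum_\psi w_\psi\psi(x)\psi(y),\qquad Kf=\sum_\psi w_\psi f_\psi\psi,\qquad V=\sum_{j=0}^J2^{j(d-4\gamma)}.
$$
Thus $K$ is the integral operator with kernel $k$. By (1),
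$$
V\ge J+1\to\infty,\qquad 2^{Jd}/n^2\to0. \tag{2}
$$

**Lemma 1.** *The kernel has the following properties.*

1. *$\|Kf\|_2^2\le\langle f,Kf\rangle\le\|f\|_2^2$ for every real or complex $f\in\mathcal L^2(\mathbb R^d)$.*
2. *$\|k(x,\cdot)\|_2^2\asymp V$ and $k(x,y)^2\lesssim2^{Jd}V$ for almost all $x,y\in\Omega$.*
3. *If $X,X'$ are independent with the same density on $\Omega$, then $\mathbb E\,k(X,X')^2\gtrsim V$.*

The truncated squared negative Besov norm of $p-q$ is
$$
D=\sum_\psi w_\psi(p_\psi-q_\psi)^2=\langle p-q,K(p-q)\rangle.
$$
Pool the data as $(Z_1,\dots,Z_N)=(X_1,\dots,X_n,Y_1,\dots,Y_m)$, where $N=n+m$. The estimator $T_{\gamma,J}$ of Tang and Yang (2023) is
$$
T=\sum_{a<b}c_{ab}\,k(Z_a,Z_b),\qquad
c_{ab}=\begin{cases}\frac2{n(n-1)},&a<b\le n,\\[2pt] \frac2{m(m-1)},&n<a<b,\\[2pt] -\frac2{nm},&a\le n<b.\end{cases}
$$
The coefficients satisfy $|c_{ab}|\asymp n^{-2}$ and
$$
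r:=\sum_{a<b}c_{ab}^2=\frac2{n(n-1)}+\frac2{m(m-1)}+\frac4{nm}\asymp n^{-2}.
$$

Expanding each $\psi(Z_a)$ around its mean gives the Hoeffding decomposition
$$
T=D+\frac2n\sum_{a=1}^n\big(g(X_a)-\mathbb Eg(X_a)\big)-\frac2m\sum_{b=1}^m\big(g(Y_b)-\mathbb Eg(Y_b)\big)+\sum_{a<b}c_{ab}H_{ab}, \tag{3}
$$
where $g=K(p-q)$ and
$$
H_{ab}=\sum_\psi w_\psi\big(\psi(Z_a)-\mathbb E\psi(Z_a)\big)\big(\psi(Z_b)-\mathbb E\psi(Z_b)\big).
$$
The next lemma compares $T$ with $D$, and $D$ with the adversarial loss.

**Lemma 2.** *Let $p,q\in\mathcal P_L$, $\gamma_1\ge0$ and $s=\gamma\wedge\gamma_1$. Then*
$$
\mathbb E(T-D)^2\lesssim\frac Dn+\frac V{n^2},\qquad
d^W_{\gamma_1}(p,q)^2\lesssim2^{2J(\gamma-s)}\Big(D+\frac{\sqrt V}n\Big).
$$

## 4 Normal Approximation by Deleting One Term

The following lemma allows a different kernel for each pair of observations. Two samples therefore need no more work than one.

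**Lemma 3.** *Let $Z_1,\dots,Z_N$ be independent. For $a<b$, let $\xi_{ab}=\xi_{ba}$ be a real function of $(Z_a,Z_b)$ with $\mathbb E[\xi_{ab}\mid Z_a]=\mathbb E[\xi_{ab}\mid Z_b]=0$. Put*
$$
W=\sum_{a<b}\xi_{ab},\qquad Q=\sum_{a<b}\xi_{ab}^2,
$$
*and suppose that $\mathbb EQ=1$. Suppose also that, for all $a<b$ and all bounded complex functions $u,v$,*
$$
|\xi_{ab}|\le\beta\ \text{ a.s.},\qquad
\big|\mathbb E[\xi_{ab}\,u(Z_a)v(Z_b)]\big|\le\rho\,\big(\mathbb E|u(Z_a)|^2\;\mathbb E|v(Z_b)|^2\big)^{1/2}. \tag{4}
$$
*Then, for every real $t$,*
$$
\big|\mathbb Ee^{itW}-e^{-t^2/2}\big|\le t^2\,\mathbb E|Q-1|+|t|^3(\beta+N\rho).
$$

The idea is that $\xi_{ab}$ is the only term of $W$ containing both $Z_a$ and $Z_b$. Given the other observations, $e^{it(W-\xi_{ab})}$ is therefore a product $u(Z_a)v(Z_b)$, which is exactly the form controlled by (4).

## 5 Minimax Nonparametric Two-Sample Test

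We test $\mathbb H_0:p=q$ against alternatives separated by $\Delta_n>0$ in a loss $\mathcal D$. The power of a test $\Phi$ is
$$
\operatorname{power}(\Phi;\Delta_n,\mathcal D)=\inf\big\{P(\Phi\text{ rejects}):p,q\in\mathcal P_L,\ \mathcal D(p,q)\ge\Delta_n\big\}.
$$
The benchmark separation is
$$
\Delta_n^*(\gamma_1)=n^{-\frac{2(\alpha+\gamma_1)}{4\alpha+d}}\vee n^{-\frac12}.
$$
We first record the lower bound. Its hypothesis on $\Omega$ and $L$ ensures that the class leaves room for perturbations.

**Theorem 1** (cf. Tang and Yang, 2023, Theorem 1). *Suppose that $\Omega$ has an interior point and that $\mathcal P_{L'}\ne\emptyset$ for some $L'<L$. Let $\gamma_1\ge0$ and $\Delta_n=o(\Delta_n^*(\gamma_1))$. If the tests $\Phi_n$ have asymptotic level $\eta$ at every $p=q\in\mathcal P_L$, then*
$$
\limsup_{n\to\infty}\operatorname{power}(\Phi_n;\Delta_n,\mathcal D)\le\eta\qquad\text{for }\mathcal D\in\{d^H_{\gamma_1},d^W_{\gamma_1}\}.
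$$

In our notation, the variance estimator of Tang and Yang (2023) is $r(A-B-B')$, where
$$
A=\frac1{nm}\sum_{a=1}^n\sum_{b=1}^mk(X_a,Y_b)^2,
$$
$$
B=\frac1n\sum_{a=1}^n\Big(\frac1m\sum_{b=1}^mk(X_a,Y_b)\Big)^2,\qquad
B'=\frac1m\sum_{b=1}^m\Big(\frac1n\sum_{a=1}^nk(X_a,Y_b)\Big)^2.
$$
Their test statistic is
$$
\widetilde T=T/\widetilde S,\qquad \widetilde S^2=\max\{r(A-B-B'),\,n^{-3}\}.
$$
For $\eta\in(0,1)$, the test $\Phi_\eta$ rejects when $\widetilde T>z_\eta$, where $z_\eta$ is the upper $\eta$-quantile of $N(0,1)$. We can now state the main theorem.

**Theorem 2** (cf. Tang and Yang, 2023, Theorem 2). *Assume (1).*

1. *Under $\mathbb H_0$, $\widetilde T\xrightarrow{d}N(0,1)$. The distribution functions converge uniformly over $p=q\in\mathcal P_L$.*
2. *For $\gamma_1\ge0$, put*
$$
\delta_n^*(\gamma_1)=\begin{cases}n^{-\frac{4\alpha+4(\gamma\wedge\gamma_1)}{4\alpha+d}},&0\le\gamma<\frac d4,\\[4pt] \sqrt{\log n}\cdot n^{-1+\frac{4(\gamma-\gamma\wedge\gamma_1)}{4\alpha+d}},&\gamma=\frac d4.\end{cases}
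$$
*If $\Delta_n^2/\delta_n^*(\gamma_1)\to\infty$, then $\widetilde T\xrightarrow{P}+\infty$ uniformly over $p,q\in\mathcal P_L$ with $d^W_{\gamma_1}(p,q)\ge\Delta_n$. In particular, for every $\eta\in(0,1)$,*
$$
\operatorname{power}(\Phi_\eta;\Delta_n,d^W_{\gamma_1})\to1.
$$

When $\gamma=d/4$, we have $\delta_n^*(\gamma_1)=\sqrt{\log n}\,\Delta_n^*(\gamma_1)^2$. Hence one test is nearly optimal for all these losses.

**Corollary 1.** *Let $\gamma=d/4$. For every $\gamma_1\ge0$ and $\eta\in(0,1)$, $\operatorname{power}(\Phi_\eta;\Delta_n,d^W_{\gamma_1})\to1$ whenever*
$$
\frac{\Delta_n}{(\log n)^{1/4}\,\Delta_n^*(\gamma_1)}\to\infty.
$$

**Remark 1.** The original threshold $\delta_n(\gamma_1)$ equals $\delta_n^*(\gamma_1)$ for $0<\gamma<d/4$. It is larger by a factor $\log n$ at $\gamma=0$ and by a factor $\sqrt{\log n}$ at $\gamma=d/4$. Theorem 2 therefore contains the original statement, for the same statistic and the same variance estimator.

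**Remark 2.** The term $N\rho$ in Lemma 3 cannot be dropped. For independent random signs $Z_a$ and $\xi_{ab}=\binom N2^{-1/2}Z_aZ_b$, we have $Q=1$ and $\beta\to0$, but $W$ converges in distribution to $(\chi_1^2-1)/\sqrt2$. For our statistic, $N\rho\lesssim V^{-1/2}$. This bound tends to zero exactly when $\gamma\le d/4$, so the endpoint needs no separate argument.

## 6 Conclusion

The main theorem of Tang and Yang (2023) follows from elementary bounds on the wavelet kernel, Chebyshev's inequality, and one estimate of a characteristic function. The null analysis uses wavelets only through Lemma 1, so it applies to other kernels with the same bounds. We do not claim that the factor $(\log n)^{1/4}$ is optimal. In a related critical case, goodness-of-fit testing under the 1-Wasserstein distance in dimension four, Lee et al. (2026) show that a logarithmic factor is unavoidable.

# Appendix

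**Notations.** We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product with respect to Lebesgue measure. Pointwise bounds on kernels hold almost everywhere on $\Omega$, and $n$ is sufficiently large. We repeatedly use $\mathbb E|f(Z_a)|^2\le L\|f\|_2^2$. Together with Lemma 1(2), it gives
$$
\mathbb E\,k(x,Z_b)^2\lesssim V,\qquad \mathbb E\,k(Z_a,Z_b)^2\lesssim V\quad(a\ne b) \tag{5}
$$
for all $p,q\in\mathcal P_L$.

## A Proof for Two-sample Test

### A.1 Proof of Theorem 1

This is Ingster's argument, and it is not used in the proof of Theorem 2.

Mix a member of $\mathcal P_{L'}$ with a small proportion of a smooth density supported in the interior of $\Omega$. This gives a fixed density $q\in\mathcal P_{L''}$, with $L''<L$, that is bounded away from zero on some cube in $\Omega$.

Divide this cube into $M^d$ equal subcubes, where $M=\lceil n^{2/(4\alpha+d)}\rceil$ if $\gamma_1<d/4$ and $M=1$ otherwise. Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ with integral zero. Let $\zeta_\ell$ be its translated and dilated copy on the $\ell$th subcube, with the same height. For $\omega\in\{-1,1\}^{M^d}$, put $f_\omega=\sum_\ell\omega_\ell\zeta_\ell$. For each fixed $s\ge0$,
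$$
\|f_\omega\|_2^2\asymp1,\qquad \|f_\omega\|_{\mathcal C^s}+\|f_\omega\|_{\mathcal W^s}\lesssim M^s.
$$
The second bound follows by differentiation for integer $s$, and by interpolation for other $s$.

Set
$$
\varepsilon=\big(\Delta_n/\Delta_n^*(\gamma_1)\big)^{1/2}\to0,\qquad \theta=\varepsilon M^{d/4}n^{-1/2},\qquad p_\omega=q+\theta f_\omega.
$$
Since $\theta M^\alpha\lesssim\varepsilon$, every $p_\omega$ eventually belongs to $\mathcal P_L$. Using a multiple of $f_\omega$ as the discriminator gives, for either loss,
$$
\mathcal D(p_\omega,q)\gtrsim\theta M^{-\gamma_1}\asymp\varepsilon\Delta_n^*(\gamma_1)=\Delta_n/\varepsilon.
$$
Thus all pairs $(p_\omega,q)$ eventually lie in the alternative.

Let $\Lambda$ be the likelihood ratio of the uniform mixture of these alternatives with respect to the null $(q,q)$. Put $\kappa_\ell=\int\zeta_\ell^2/q\lesssim M^{-d}$. For independent uniform sign vectors $\omega,\omega'$,
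$$
\mathbb E_{q,q}\Lambda^2=\mathbb E_{\omega,\omega'}\Big(1+\theta^2\sum_\ell\omega_\ell\omega'_\ell\kappa_\ell\Big)^n\le\prod_\ell\cosh(n\theta^2\kappa_\ell)\le e^{C\varepsilon^4}\to1.
$$
Hence $\mathbb E_{q,q}|\Lambda-1|\to0$. The rejection probability averaged over $\omega$ is therefore at most $\eta+o(1)$, and so is the power. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Proof of the normality under $\mathbb H_0$

Let $p=q\in\mathcal P_L$, where $p$ may depend on $n$, and let $Z\sim p$. Put $\mu=Kp$, so that $\mu(x)=\mathbb E\,k(x,Z)$. By Lemma 1(1),
$$
\mathbb E\mu(Z)^2\le L\|p\|_2^2\le L^2.
$$
Decomposition (3) reduces to
$$
T=\sum_{a<b}c_{ab}\,h(Z_a,Z_b),\qquad h(x,y)=k(x,y)-\mu(x)-\mu(y)+\mathbb E\mu(Z).
$$
Let $\sigma^2=\mathbb E\,h(Z_1,Z_2)^2$. By (2), (5) and Lemma 1(3),
$$
\sigma^2=\mathbb E\,k(Z_1,Z_2)^2-2\,\mathbb E\mu(Z)^2+(\mathbb E\mu(Z))^2=\mathbb E\,k(Z_1,Z_2)^2+O(1)\asymp V. \tag{6}
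$$

**Step 1: one variance bound.** Both $F=k$ and $F=h$ satisfy
$$
F(x,y)^2\lesssim2^{Jd}V,\qquad \mathbb E\,F(x,Z)^2\lesssim V. \tag{7}
$$
For $k$, this is Lemma 1(2) and (5). For $h$, use $|h|\le4\operatorname{ess\,sup}_{\Omega^2}|k|$ and $\mathbb E\,h(x,Z)^2=\operatorname{Var}(k(x,Z)-\mu(Z))$.

Terms indexed by disjoint pairs are independent, and there are $O(n^3)$ ways to choose two pairs sharing one index. So, for any weights $0\le\lambda_{ab}\lesssim n^{-2}$,
$$
\begin{aligned}
\operatorname{Var}\Big(\sum_{a<b}\lambda_{ab}F(Z_a,Z_b)^2\Big)
&\lesssim\frac{\mathbb E\,F(Z_1,Z_2)^4}{n^2}+\frac{\mathbb E[F(Z_1,Z_2)^2F(Z_1,Z_3)^2]}n\\
&\lesssim V^2\Big(\frac{2^{Jd}}{n^2}+\frac1n\Big)=o(\sigma^4).
\end{aligned} \tag{8}
$$
The second inequality uses (7), after conditioning on $Z_1$ in the last expectation.

**Step 2: the numerator.** We apply Lemma 3 to
$$
\xi_{ab}=\frac{c_{ab}}{\sigma\sqrt r}\,h(Z_a,Z_b),\qquad\text{where}\quad \frac{|c_{ab}|}{\sigma\sqrt r}\asymp\frac1{n\sqrt V}.
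$$
These variables have zero conditional means, and $\mathbb EQ=1$. Taking $F=h$ and $\lambda_{ab}=c_{ab}^2/r$ in (8) gives $\mathbb E|Q-1|\to0$. By (7), we may take $\beta\lesssim2^{Jd/2}/n\to0$.

To bound $\rho$, put $u_0=u-\mathbb Eu(Z)$ and $v_0=v-\mathbb Ev(Z)$. By Lemma 1(1),
$$
\big|\mathbb E[h(Z_1,Z_2)u(Z_1)v(Z_2)]\big|=\Big|\int u_0p\;K(v_0p)\Big|\le\|u_0p\|_2\|v_0p\|_2\le L\big(\mathbb E|u(Z)|^2\,\mathbb E|v(Z)|^2\big)^{1/2}.
$$
Thus (4) holds with $N\rho\lesssim V^{-1/2}\to0$. Lemma 3 and Lévy's continuity theorem give
$$
\frac T{\sigma\sqrt r}\xrightarrow{d}N(0,1).
$$

**Step 3: the denominator.** In (8), take $F=k$, with $\lambda_{ab}=1/(nm)$ for $a\le n<b$ and $\lambda_{ab}=0$ otherwise. Together with (6), this gives $A/\sigma^2\xrightarrow{P}1$.

The variable $B$ is nonnegative. Conditioning on $X_a$ in its $a$th summand shows that
$$
\mathbb EB\le\mathbb E\mu(Z)^2+\frac1m\,\mathbb E\,k(Z_1,Z_2)^2\lesssim1+\frac Vn=o(\sigma^2).
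$$
The same holds for $B'$, and $n^{-3}=o(r\sigma^2)$. Hence $\widetilde S^2/(r\sigma^2)\xrightarrow{P}1$, and Slutsky's lemma gives $\widetilde T\xrightarrow{d}N(0,1)$.

The limiting distribution function is continuous, so the convergence is uniform in its argument. It holds along every sequence of densities in $\mathcal P_L$, so it is also uniform over $\mathcal P_L$. ∎

#### A.2.2 Proof for the power analysis

Put $s=\gamma\wedge\gamma_1$ and $R=nD/\sqrt V$. We have $V\asymp2^{J(d-4\gamma)}$ for $\gamma<d/4$, and $V=J+1$ for $\gamma=d/4$. In both cases, (1) gives
$$
\delta_n^*(\gamma_1)\asymp2^{2J(\gamma-s)}\sqrt V/n.
$$
The second bound of Lemma 2 now reads $d^W_{\gamma_1}(p,q)^2/\delta_n^*(\gamma_1)\lesssim R+1$. Hence $R\to\infty$ uniformly over the alternative.

Since $B,B'\ge0$, we have $\widetilde S^2\le rA+n^{-3}$, and (5) gives $\mathbb E\widetilde S^2\lesssim V/n^2$. Fix $z>0$. By the first bound of Lemma 2 and Markov's inequality,
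$$
\begin{aligned}
P(\widetilde T\le z)&\le P(T\le D/2)+P(z\widetilde S\ge D/2)\\
&\lesssim\frac1{nD}+\frac{(1+z^2)V}{n^2D^2}\le\frac1R+\frac{1+z^2}{R^2}.
\end{aligned}
$$
The right side tends to zero uniformly over the alternative, which proves the divergence of $\widetilde T$. Taking $z=\max(z_\eta,1)$ proves the statement about power. ∎

## B Proof of Technical Results

### B.1 Proof of Lemma 1

Part 1 holds because the wavelets are orthonormal and $0\le w_\psi\le1$.

For part 2, fix $l\ge0$ and consider the finite sum $e_x=\sum_\nu\phi_{l\nu}(x)\phi_{l\nu}$. By (F2), for almost every $x$ we have $\langle e_x,\psi\rangle=\psi(x)$ for all wavelets of level at most $l$. Parseval's identity in the two bases of (F2) gives, for almost every $x\in\Omega$,
$$
\sum_{j\le l}\sum_{\psi\in\Psi_j}\psi(x)^2=\|e_x\|_2^2=2^{ld}\sum_\nu\phi(2^lx-\nu)^2\asymp2^{ld}\asymp\sum_{j\le l}2^{jd}. \tag{9}
$$
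Here the sum over $\nu$ is of order one because the numbers $\phi(2^lx-\nu)$ are bounded, add up to one, and vanish for all but a bounded number of $\nu$.

The sequence $j\mapsto2^{-4j\gamma}\mathbf 1(j\le J)$ is nonincreasing. It is therefore a nonnegative combination of the sequences $j\mapsto\mathbf 1(j\le l)$, $0\le l\le J$. Taking the same combination of (9) yields
$$
\|k(x,\cdot)\|_2^2=\sum_\psi w_\psi^2\psi(x)^2\asymp V. \tag{10}
$$
By Cauchy–Schwarz, (9) and (10),
$$
k(x,y)^2\le\sum_\psi w_\psi^2\psi(x)^2\cdot\sum_\psi\psi(y)^2\lesssim2^{Jd}V.
$$

For part 3, we keep the diagonal terms and apply Cauchy–Schwarz, as Tang and Yang (2023) do in their variance lower bound:
$$
\mathbb E\,k(X,X')^2=\sum_{\psi,\psi'}w_\psi w_{\psi'}\big(\mathbb E[\psi(X)\psi'(X)]\big)^2
\ge\sum_\psi w_\psi^2\big(\mathbb E[\psi(X)^2]\big)^2
\ge\frac{\big(\mathbb E\sum_\psi w_\psi^2\psi(X)^2\big)^2}{\sum_\psi w_\psi^2}.
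$$
The numerator is $\gtrsim V^2$ by (10), and the denominator is $\lesssim V$ by (F1). ∎

### B.2 Proof of Lemma 2

By Lemma 1(1), $\mathbb E\,g(Z_a)^2\le L\|g\|_2^2\le LD$. So the two linear terms in (3) have second moments $\lesssim D/n$.

The variable $H_{ab}$ is obtained by centering $k(Z_a,Z_b)$ in each argument in turn. Centering does not increase the second moment, so $\mathbb EH_{ab}^2\lesssim V$ by (5). Distinct $H_{ab}$ are orthogonal, as one sees by integrating over an observation that belongs to only one of the two pairs. The last term in (3) thus has second moment $\lesssim rV\asymp V/n^2$. This proves the first bound.

If $\|f\|_{\mathcal W^{\gamma_1}}\le1$, then $\|f\|_{\mathcal W^s}\lesssim1$. Parseval's identity, Cauchy–Schwarz and (F3) therefore give
$$
d^W_{\gamma_1}(p,q)^2\lesssim\sum_{j\ge0}2^{-2js}\sum_{\psi\in\Psi_j}(p_\psi-q_\psi)^2\lesssim2^{2J(\gamma-s)}D+2^{-2J(\alpha+s)}.
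$$
In the last step we split the sum at $J$ and applied (F3), with order $\alpha$, to the tail. Finally, $n\asymp2^{J(2\alpha+d/2)}$, so
$$
2^{-2J(\alpha+s)}\asymp2^{2J(\gamma-s)}\,\frac{2^{J(d/2-2\gamma)}}n\le2^{2J(\gamma-s)}\,\frac{\sqrt V}n.
$$
This proves the second bound. ∎

### B.3 Proof of Lemma 3

We estimate
$$
\Theta=\sum_{a<b}\mathbb E\big[\xi_{ab}\,e^{it(W-\xi_{ab})}\big]
$$
in two ways.

First fix $a<b$. Let $\mathbb E_{ab}$ denote integration over $Z_a,Z_b$ with the other observations held fixed, and put
$$
U=\sum_{l\ne a,b}\xi_{al},\qquad U'=\sum_{l\ne a,b}\xi_{bl}.
$$
Under $\mathbb E_{ab}$, the variable $U$ is a function of $Z_a$, the variable $U'$ is a function of $Z_b$, and $W-\xi_{ab}-U-U'$ is a real constant. Since $\xi_{ab}$ is orthogonal to every function of a single observation,
$$
\big|\mathbb E_{ab}[\xi_{ab}e^{it(W-\xi_{ab})}]\big|
=\big|\mathbb E_{ab}[\xi_{ab}(e^{itU}-1)(e^{itU'}-1)]\big|
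\le\frac{\rho t^2}2\,\mathbb E_{ab}\big[U^2+U'^2\big].
$$
The inequality uses (4), $|e^{ix}-1|\le|x|$ and $\sqrt{xy}\le(x+y)/2$.

Put $s_a=\sum_{l\ne a}\mathbb E\xi_{al}^2$, so that $\sum_as_a=2$. Distinct terms of $W$ are orthogonal, which gives $\mathbb EU^2\le s_a$ and $\mathbb EU'^2\le s_b$. Therefore
$$
|\Theta|\le\frac{\rho t^2}2\sum_{a<b}(s_a+s_b)\le N\rho\,t^2. \tag{11}
$$

Second, Taylor's formula gives
$$
\big|\xi_{ab}e^{-it\xi_{ab}}-\xi_{ab}+it\xi_{ab}^2\big|\le\beta t^2\xi_{ab}^2.
$$
Multiply the expression inside the modulus by $e^{itW}$, sum over pairs and take expectations. Since $\mathbb EQ=1$,
$$
\big|\Theta-\mathbb E[(W-itQ)e^{itW}]\big|\le\beta t^2. \tag{12}
$$

Let $\varphi(t)=\mathbb Ee^{itW}$. By (11) and (12),
$$
|\varphi'(t)+t\varphi(t)|=\big|\mathbb E[(W-it)e^{itW}]\big|\le|t|\,\mathbb E|Q-1|+t^2(\beta+N\rho).
$$
Since $\varphi(0)=1$,
$$
\varphi(t)-e^{-t^2/2}=\int_0^te^{(x^2-t^2)/2}\big(\varphi'(x)+x\varphi(x)\big)\,dx.
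$$
The exponential factor is at most one on the range of integration, and the lemma follows. ∎
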